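\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\psd}[1]{\mathcal{S}_+^{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ri}[1]{\mathrm{ri}(#1)}
\newcommand{\inte}[1]{\mathrm{int}(#1)}
\newcommand{\supp}[1]{\mathrm{supp}(#1)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{define}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Lower Bounds for Lifts of Recession Cones]
{Lifts of Non-compact Convex Sets and Lower Bounds for Their Recession Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we study the requirement, introduced by Wang and Zhi, that a cone lift of a non-compact convex set should also lift its recession cone. We measure its cost by the number of copies of the lifting cone. For every large $m$ we construct a polyhedron of dimension $m^{o(1)}$ with at most $m$ facets, together with a cone $K$ cut out of one second-order cone by linear inequalities, such that the polyhedron has a proper $K$-lift while its recession cone needs $m^{1-o(1)}$ copies of $K$. The exponent is optimal, since $m+1$ copies suffice. For one fixed non-semialgebraic cone and a family of polyhedra in $\RR^3$, we prove the lower bound $\Omega(m^{1/3})$. We also give a spectrahedron that has a proper lift over an eight dimensional spectrahedral cone, although its recession cone has no lift over any finite power of that cone. None of these sets contains a line.
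\end{abstract}
\maketitle

\section{Introduction}
A convex set with a long description can often be written as the linear image of a set with a short one. Yannakakis \cite{Yan} related such representations of polytopes to nonnegative factorizations of slack matrices. His theorem was extended in \cite{FMPTW} to semidefinite lifts, and in \cite{GPT} to convex bodies $C$ and arbitrary closed convex cones $K$. Here a \emph{$K$-lift} of $C$ is a representation
\begin{equation}\label{lift}
C=\pi(K\cap L),
\end{equation}
where $L$ is an affine subspace and $\pi$ is a linear map. The lift is \emph{proper} if $L$ meets the interior of $K$. Wang and Zhi \cite{WZ} treated non-compact sets. To obtain a factorization theorem in terms of extreme points and extreme directions, they added a condition on the recession cone $0^+C$:
\begin{equation}\label{reclift}
0^+C=\pi(K\cap 0^+L).
\end{equation}
We call a lift satisfying (\ref{reclift}) a \emph{recession lift}. They proved that (\ref{reclift}) is automatic when $C$ and $K$ are polyhedral \cite[Lemma 4.4]{WZ}, and gave a semidefinite lift that violates it \cite[Example 3.9]{WZ}.

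The set in their example is a half-line, and it has another lift over the same cone that satisfies (\ref{reclift}). One may therefore hope that every lift can be repaired, perhaps with a few more copies of $K$. After all, the recession cone of a polyhedron is obtained by deleting the constant terms of its inequalities, and the recession cone of a closed spectrahedral shadow is again a spectrahedral shadow (see the discussion in \cite{DL}). We show that such a repair can be impossible, and that for polyhedra it can take almost one copy of $K$ per facet.

{\bf Our contribution:} To a full dimensional closed convex set $C\subset\RR^n$ we attach a cone $K_C\subset\RR^{n+2}$ over which $C$ has a proper lift. We then bound from below the number of copies of $K_C$ needed to lift $0^+C$. The sets that we construct contain no lines.
\begin{itemize}
\item There are polyhedra $C$ of dimension $m^{o(1)}$ with at most $m$ facets whose recession cones need $m^{1-o(1)}$ copies of $K_C$ (Corollary \ref{nearlinear}). A recession lift with $m+1$ copies always exists, so the exponent is optimal. The cone $K_C$ is defined by linear inequalities and one second-order constraint. Thus a single such constraint destroys \cite[Lemma 4.4]{WZ}.
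\item There are a fixed non-semialgebraic cone $K\subset\RR^8$ and polyhedra in $\RR^3$ with $O(m)$ facets and proper $K$-lifts whose recession cones need at least $m^{1/3}/6$ copies of $K$ (Theorem \ref{dimthree}). In the plane three copies suffice.
\item There is a spectrahedron $C\subset\RR^6$ such that $K_C$ is spectrahedral and $0^+C$ has no lift over any power of $K_C$ (Theorem \ref{infinite}). Hence (\ref{reclift}) cannot be removed from the factorization theorem \cite[Theorem 3.13]{WZ}, even if the factorization may use arbitrarily many copies of the cone.
\item For suitable $C$ the obstruction survives the addition of a semidefinite factor. We obtain polyhedra in $\RR^n$ for which a $K_C^N\times\psd{j}$-lift of $0^+C$ needs $N+j\geq 2^{\Omega(n^{1/26})}$, and a semialgebraic set for which no such lift exists (Corollaries \ref{psdpoly} and \ref{psdinfinite}).
\end{itemize}

We have not found in the literature an example that needs more than a bounded number of copies. The closest results are lower bounds for products of small semidefinite cones \cite{Ave,Faw,FP} and of cones with short chains of faces \cite{Sau}. Our cones must represent $C$, and so they represent the sets $\varepsilon C$, which converge to $0^+C$. We use the fact that these sets can have a much simpler facial structure than their limit. The proofs build on the neighborliness obstruction of \cite{Ave,Faw,Sau}, the rectangle bounds of \cite{KW,KSZ} and the transcendence degree method of \cite{FRT}.

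Section \ref{prelim} fixes notation and states the results that we quote. In Section \ref{general} we define $K_C$ and construct sets with no recession lift over its powers. Section \ref{polyhedra} contains the lower bounds for polyhedra.

\section{Preliminary}\label{prelim}
All cones in this paper are closed and convex. We write $\inte{C}$ and $\ri{C}$ for the interior and the relative interior of a convex set $C$. The \emph{recession cone} of a non-empty closed convex set is $0^+C=\{y\mid C+y\subseteq C\}$. A cone $K$ is \emph{pointed} if it contains no line. Its \emph{dual cone} is $K^*=\{y\mid \ip{x}{y}\geq0\ \forall x\in K\}$, and $K^N$ is the product of $N$ copies of $K$. The space of real symmetric $j\times j$ matrices is $\mathcal S^j$, and $\psd{j}$ is its cone of positive semidefinite matrices.

The smallest face of $K$ containing a point $z\in K$ is
\begin{equation}\label{face}
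F_K(z)=\{w\in K\mid z-\varepsilon w\in K\text{ for all small }\varepsilon>0\}.
\end{equation}
It is the unique face having $z$ in its relative interior. A face that contains a relative interior point of a convex subset of $K$ contains the whole subset \cite[Section 18]{Roc}. If $F$ is a face of $K$, then $F=K\cap\mathrm{span}(F)$, and $F\cap y^\perp$ is a face of $K$ for every $y\in F^*$.

We need the factorization theorem for cones in a form that allows improper lifts; compare \cite{GPT}, \cite[Theorem 3.15]{WZ} and \cite[Section 3.2]{Sau}.

\begin{lemma}\label{factor}
\begin{enumerate}
\item If a cone $R$ has a $K_1\times\cdots\times K_N$-lift, then there are faces $F_j$ of $K_j$ and maps $A_j:R\to F_j$, $B_j:R^*\to F_j^*$ such that
\[\ip{x}{y}=\sum_{j=1}^N\ip{A_j(x)}{B_j(y)}\quad\text{for all }(x,y)\in R\times R^*.\]
\item Let $P=\{x\mid\ip{x}{h}\geq0\ \forall h\in H\}$ be a pointed cone generated by a set $G$, and let $F$ be a face of a cone $K$. Suppose that maps $A:G\to F$ and $B:H\to F^*$ satisfy $\ip{g}{h}=\ip{A(g)}{B(h)}$ on $G\times H$. Then $P$ has a $K$-lift in which $L$ is a linear subspace.
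\end{enumerate}
\end{lemma}
\begin{proof}
(1) Write $R=\pi(K\cap L)$ with $K=\prod K_j$. Choose $z_0\in\ri{K\cap L}$ and put $F=F_K(z_0)$. Then $F$ is a product of faces $F_j$, it contains $K\cap L$, and $L$ meets $\ri{F}$. Let $A(x)$ be a preimage of $x$ in $F\cap L$. For $y\in R^*$, the minimum of $\ip{\pi(z)}{y}$ over $F\cap L$ is $0$. Strong conic duality gives $B(y)\in F^*$ with $\ip{\pi(z)}{y}=\ip{z}{B(y)}$ for all $z\in L$. The components of $A$ and $B$ are the required maps.

(2) Consider the pairs $(z,x)$ with $z\in\mathrm{span}(F)$ and $\ip{x}{h}=\ip{z}{B(h)}$ for all $h\in H$. Since $P$ is pointed, $H$ spans the ambient space. So these pairs form the graph of a linear map $\pi$ on a subspace $L\subseteq\mathrm{span}(F)$, and we extend $\pi$ linearly to the whole space. The set $\pi(K\cap L)=\pi(F\cap L)$ lies in $P$ and contains all nonnegative combinations of elements of $G$. Hence it equals $P$.
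\end{proof}

Let $U$ be a nonzero nonnegative matrix and $\supp{U}$ the set of positions of its nonzero entries. A \emph{rectangle} is the product of a set of rows and a set of columns. For a non-empty set $\Omega\subseteq\supp{U}$, let $\rho(\Omega)$ be the largest number of elements of $\Omega$ in a rectangle contained in $\supp{U}$. We put
\[\kappa(U)=\max_\Omega\ |\Omega|/\rho(\Omega).\]
In the next two theorems, rows and columns are indexed by $u,v\in\{0,1\}^r$.

\begin{theorem}\cite[proof of Theorem 3.1]{KSZ}\label{ksz}
Let $r\geq4$ and $U(u,v)=\prod_q(\ip{u}{v}-q)^2$, where $q$ runs over the multiples of $\lceil\sqrt r\,\rceil$ in $[0,r]$. Then $U$ has rank $2^{O(\sqrt r\log r)}$ and at least $4^{r-1}$ nonzero entries, and every rectangle in $\supp{U}$ has at most $2^{r+O(\sqrt r\log r)}$ entries. Hence $\kappa(U)\geq2^{r-O(\sqrt r\log r)}$.
\end{theorem}

\begin{theorem}\cite[proof of Theorem 1]{KW}\label{kw}
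Let $U(u,v)=(1-\ip{u}{v})^2$. A rectangle in $\supp{U}$ contains at most $2^r$ of the $3^r$ pairs with $\ip{u}{v}=0$. Hence $\kappa(U)\geq(3/2)^r$.
\end{theorem}

\begin{theorem}\cite[Theorem 1.1]{LRS}\label{lrs}
If the correlation polytope $\mathrm{conv}\{uu^T\mid u\in\{0,1\}^r\}$ has an $\psd{j}$-lift, then $j\geq2^{\Omega(r^{2/13})}$.
\end{theorem}

\begin{theorem}\cite{Sch}\label{sch}
The cone of nonnegative ternary forms of degree six has no $\psd{j}$-lift for any $j$.
\end{theorem}

\section{Recession lifts of non-compact convex sets}\label{general}

\begin{define}
For a cone $K$ and a non-empty closed convex set $C$, let $\nu_K(C)$ be the least $N\geq1$ such that $C$ has a $K^N$-lift. Let $\nu_K^+(C)$ be the least $N\geq1$ such that $C$ has a recession $K^N$-lift. The value is $\infty$ if no such $N$ exists.
\end{define}

By (\ref{reclift}) we have $\nu_K(0^+C)\leq\nu_K^+(C)$. All our lower bounds hold for the smaller quantity.

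\begin{remark}\label{slack}
Let $C$ be full dimensional and contain no lines. The slack operator in \cite[Definition 3.12]{WZ} and the slack matrix in \cite[Definition 4.1]{WZ} contain the pairing between generators of $0^+C$ and the normals of a system of inequalities defining $C$. By Lemma \ref{factor}(2), a $K^N$-factorization of either of them forces $N\geq\nu_K(0^+C)$. So our bounds apply to these factorizations too.
\end{remark}

The following upper bounds serve as a benchmark.

\begin{lemma}\label{upper}
Let $K$ be a nonzero pointed cone and $C$ a full dimensional closed convex set containing no lines.
\begin{enumerate}
\item If $C$ is a polyhedron with $m$ facets, then $\nu_K^+(C)\leq m+1$.
\item If $C$ has a $K$-lift and $0^+C$ is a linear image of a linear section of $\RR_+^j$, then $\nu_K^+(C)\leq j+1$. In particular, $\nu_K^+(C)\leq3$ if $C\subset\RR^2$ has a $K$-lift.
\end{enumerate}
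\end{lemma}
\begin{proof}
A ray is a linear section of $K$, so a copy of $K$ can replace a copy of $\RR_+$.

(1) Write $C=\{x\mid Mx+b\geq0\}$ with $m$ inequalities. The map $x\mapsto(1,Mx+b)$ is an affine bijection onto an affine subspace $L\subset\RR^{m+1}$ that avoids the origin. Its inverse extends to a linear map $\pi$, and $\pi(0,Mx)=x$. This is a recession $\RR_+^{m+1}$-lift.

(2) Take the product of the two lifts and add their projections. The image of the affine slice is $C+0^+C=C$. The linear slice of the first lift maps into $0^+C$, so the image of the linear slice of the product is $0^+C$. Finally, a pointed cone in the plane has at most two extreme rays.
\end{proof}

We now define the cones used in the rest of the paper. Let
\[\QQ=\{(s,x,t)\in\RR\times\RR^n\times\RR\mid s\geq0,\ t\geq0,\ st\geq\|x\|^2\}.\]
This cone is linearly isomorphic to a second-order cone. Its faces are $\{0\}$, its boundary rays and $\QQ$ itself. Note that $s=0$ implies $x=0$ on $\QQ$.

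\begin{define}
Let $C\subset\RR^n$ be a full dimensional closed convex set, and let $\widehat C$ be the closure of $\{(s,sx)\mid s>0,\ x\in C\}$. We define
\begin{align*}
K_C&=\QQ\cap(\widehat C\times\RR)\\
&=\{(s,x,t)\in\QQ\mid s>0,\ x/s\in C\}\cup\{(0,0,t)\mid t\geq0\}.
\end{align*}
\end{define}

\begin{lemma}\label{proper}
The cone $K_C$ is pointed and full dimensional, and $C$ has a proper $K_C$-lift.
\end{lemma}
\begin{proof}
The cone is pointed because $\QQ$ is. Take $L=\{s=1\}$ and $\pi(s,x,t)=x$. Then $\pi(K_C\cap L)=C$. If $x\in\inte{C}$ and $t>\|x\|^2$, then $(1,x,t)\in\inte{K_C}$.
\end{proof}

The cone $\widehat C$ has $\{0\}\times0^+C$ as a face, but in $K_C$ the hyperplane $s=0$ cuts out only a ray. Our task is to choose $C$ so that the missing face cannot be rebuilt from copies of $K_C$.

\subsection{$C$ is a spectrahedron}

\begin{example}\label{herm}
Identify $\mathcal S^3$ with $\RR^6$, and consider the Hermitian matrix inequality
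\[C=\{X\in\mathcal S^3\mid X+\sqrt{-1}\,W\succeq0\},\qquad
W=\begin{pmatrix}0&1&0\\-1&0&0\\0&0&0\end{pmatrix}.\]
The set $C$ is full dimensional, $0^+C=\psd{3}$, and
\[K_C=\{(s,X,t)\in\QQ\mid X+\sqrt{-1}\,sW\succeq0\}\subset\RR^8.\]
A Hermitian matrix inequality is equivalent to a real one of twice the size. Hence $C$ is a spectrahedron and $K_C$ is a spectrahedral cone.
\end{example}

Fawzi \cite{Faw} proved that $\psd{3}$ has no lift over a product of second-order cones. Averkov \cite{Ave} and Saunderson \cite{Sau} extended his obstruction by Ramsey arguments. The next definition is a variant of their idea that does not refer to the length of chains of faces.

\begin{define}
A sequence $z_1,z_2,\ldots$ in a cone $K$ is \emph{homogeneous} if $z_l\in F_K(z_i+z_j)$ for all $l$ and all $i\neq j$. The cone $K$ is \emph{thin} if every infinite sequence in $K$ has an infinite homogeneous subsequence.
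\end{define}

\begin{lemma}\label{thin}
The cone $\QQ$ is thin, and a finite product of thin cones is thin.
\end{lemma}
\begin{proof}
A sequence in $\QQ$ has a subsequence whose terms are either positive multiples of one vector, or nonzero and pairwise non-proportional. In the first case it is clearly homogeneous. In the second case the sum of any two terms lies in $\inte{\QQ}$, so it is homogeneous again. For a product, pass to a subsequence once for each factor and use (\ref{face}).
\end{proof}

\paragraph{\bf Example \ref{herm} (continued)}
We show that $K_C$ is thin. For $z=(s,X,t)\in K_C$ put $M(z)=X+\sqrt{-1}\,sW$. Suppose that $M(z)=ww^*$ has rank one. Then $s>0$, because $s=0$ would give $M(z)=0$. From
\[2\sqrt{-1}\,sW=ww^*-\bar w\bar w^*\]
we see that $w$ and $\bar w$ span the range $\mathbb C^2\times\{0\}$ of $W$. So the ranges of all rank one matrices $M(z)$ lie in this plane.

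Given a sequence in $K_C$, pass to a subsequence $(z_i)$ that is homogeneous in $\QQ$ and on which $M$ has constant rank. We may also assume that the ranges of the $M(z_i)$ are all equal or pairwise distinct. If they are distinct, the rank is one or two, and the sum of any two ranges is $\mathbb C^2\times\{0\}$ or $\mathbb C^3$ respectively. In every case the range of $M(z_i)+M(z_j)$, for $i\neq j$, contains the range of each $M(z_l)$. Hence $M(z_i+z_j-\varepsilon z_l)\succeq0$ for small $\varepsilon>0$, and the subsequence is homogeneous in $K_C$.

\begin{theorem}\label{infinite}
The spectrahedron $C$ of Example \ref{herm} has a proper $K_C$-lift, but $0^+C$ has no $K_C^N$-lift for any $N$.
\end{theorem}
\begin{proof}
The first claim is Lemma \ref{proper}. Suppose that $\psd{3}=\pi(K_C^N\cap L)$. For $i=1,2,\ldots$ let $v_i=(1,i,i^2)^T$, and choose $z_i\in K_C^N\cap L$ with $\pi(z_i)=v_iv_i^T$. Since $K_C^N$ is thin, there are distinct $i,j,l$ and $0<\varepsilon<1$ such that
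\[(z_i+z_j-\varepsilon z_l)/(2-\varepsilon)\in K_C^N\cap L.\]
Therefore $v_iv_i^T+v_jv_j^T-\varepsilon v_lv_l^T\succeq0$. This is impossible, as $v_i,v_j,v_l$ are linearly independent.
\end{proof}

\subsection{$C$ is strictly convex}
In Example \ref{herm}, one additional factor $\psd{3}$ would repair the lift. We now show that the additional factor can be forced to represent any prescribed full dimensional pointed cone. We call $C$ \emph{strictly convex} if the open segment between any two distinct points of $C$ lies in $\inte{C}$.

\begin{lemma}\label{strict}
Every full dimensional pointed cone $R\subset\RR^n$ is the recession cone of a closed strictly convex set $C$ such that $K_C$ is thin. If $R$ is semialgebraic, then $C$ can be chosen semialgebraic.
\end{lemma}
\begin{proof}
Choose $e\in\inte{R}$ and a basis $y_1,\ldots,y_n$ of $\RR^n$ in $R^*$. The function $\gamma(x)=\sum_i(1+\ip{x}{y_i})^{-1}$ is continuous and strictly convex on $R$, with values in $(0,n]$. Let
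\[C=\{x\in R\mid x-\gamma(x)e\in R\}.\]
This set is closed, and it is semialgebraic if $R$ is. Let $x$ lie in the open segment between two distinct points of $C$. Strict convexity of $\gamma$ gives $x-\gamma(x)e\in R+\delta e\subseteq\inte{R}$ for some $\delta>0$. Then also $x\in\inte{R}$, and $x\in\inte{C}$ by continuity. So $C$ is strictly convex. Since $ne+R\subseteq C\subseteq R$, we have $0^+C=R$.

Given a sequence in $K_C$, pass to a subsequence $(s_i,x_i,t_i)$ that is homogeneous in $\QQ$. We may assume that the vectors $(s_i,x_i)$ are either positive multiples of one vector, or nonzero and pairwise non-proportional. In the second case $s_i>0$ and the points $x_i/s_i\in C$ are distinct, so the sum of any two of these vectors lies in $\inte{\widehat C}$. In both cases the sequence $(s_i,x_i)$ is homogeneous in $\widehat C$. By (\ref{face}), the subsequence is homogeneous in $K_C$.
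\end{proof}

\begin{theorem}\label{transferinf}
For every full dimensional pointed cone $P\subset\RR^d$ there is a full dimensional closed convex set $C\subset\RR^{5d}$, containing no lines, with the following property. If $0^+C$ has a $K_C^N\times K'$-lift for some $N$ and some cone $K'$, then $P$ has a $K'$-lift. If $P$ is semialgebraic, then $C$ can be chosen semialgebraic.
\end{theorem}
\begin{proof}
Put $\alpha_u=(1,u,u^2,u^3,u^4)$ and $\Sigma=\{\beta\in\RR^5\mid\ip{\alpha_u}{\beta}\geq0\ \forall u\in\RR\}$. Define
\[R=\{x\in\RR^5\otimes\RR^d\mid\ip{x}{\beta\otimes h}\geq0\ \ \forall\beta\in\Sigma,\ h\in P^*\}.\]
The vectors $\beta\otimes h$ span the space, so $R$ is pointed. It contains the vectors $\alpha_u\otimes g$ with $g\in P$, so it is full dimensional. It is semialgebraic if $P$ is. Let $C$ be given by Lemma \ref{strict}.

Suppose that $R$ has a $K_C^N\times K'$-lift. Lemma \ref{factor}(1) gives faces $F$ of $K_C^N$ and $F'$ of $K'$, and maps $A,A',B,B'$ into these faces and their duals, with
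\begin{equation}\label{split}
\ip{\alpha_u}{\beta}\ip{g}{h}=\ip{A(\alpha_u\otimes g)}{B(\beta\otimes h)}+\ip{A'(\alpha_u\otimes g)}{B'(\beta\otimes h)}.
\end{equation}
Both terms on the right are nonnegative. For each positive integer $u$, let $Z_u$ be the convex hull of $\{A(\alpha_u\otimes g)\mid g\in P\}$ and choose $z_u\in\ri{Z_u}$. Since $K_C^N$ is thin, there are distinct $u,v,w$ such that $z_w$ lies in the smallest face containing $z_u+z_v$.

Let $\beta\in\Sigma$ be the coefficient vector of the polynomial $(y-u)^2(y-v)^2$ in $y$. For any $h\in P^*$, equation (\ref{split}) shows that the face $F\cap B(\beta\otimes h)^\perp$ contains $Z_u$ and $Z_v$. It therefore contains $z_w$, and hence all of $Z_w$. Consequently
\[(w-u)^2(w-v)^2\ip{g}{h}=\ip{A'(\alpha_w\otimes g)}{B'(\beta\otimes h)}\quad\text{on }P\times P^*.\]
After division by the positive constant, Lemma \ref{factor}(2) gives a $K'$-lift of $P$.
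\end{proof}

Taking for $P$ the cone in Theorem \ref{sch}, we obtain the following.

\begin{corollary}\label{psdinfinite}
There is a full dimensional closed convex semialgebraic set $C$, containing no lines, such that $0^+C$ has no $K_C^N\times\psd{j}$-lift for any $N$ and $j$.
\end{corollary}

\section{Recession lifts of polyhedra}\label{polyhedra}
For a polyhedron the cost of (\ref{reclift}) is finite by Lemma \ref{upper}, and we ask how large it can be. Consider
\begin{equation}\label{poly}
C=\{x\in\RR^n\mid\ip{a_i}{x}+b_i\geq0,\ i=1,\ldots,m\},
\end{equation}
where the $a_i$ span $\RR^n$ and all $b_i>0$. Then $C$ is full dimensional and contains no lines, and $0^+C=\{x\mid\ip{a_i}{x}\geq0\ \forall i\}$. With $\ell_i(s,x,t)=\ip{a_i}{x}+b_is$ we have
\[K_C=\{z\in\QQ\mid\ell_i(z)\geq0,\ i=1,\ldots,m\}.\]

We call the system (\ref{poly}) \emph{simple} if at most $n$ of its inequalities are active at any point. Any $n+1$ of the $a_i$ are linearly dependent, so the corresponding inequalities can be active together only if $b$ satisfies a fixed non-trivial linear equation. Hence the system is simple for all $b$ outside finitely many hyperplanes. The choice of $b$ has no effect on $0^+C$.

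\subsection{$C$ is a simple polyhedron}
We first show that a matrix factorized through one copy of $K_C$ behaves like $O(n)$ rectangles, however large $m$ is. Fawzi and Parrilo \cite{FP} used rectangles in a similar way for small semidefinite blocks. Random rectangles are a standard tool of communication complexity, and were applied to polytopes with few vertices per facet in \cite{FKPT}.

\begin{lemma}\label{rect}
Let the system (\ref{poly}) be simple and let $F$ be a face of $K_C$. Let $T(u,v)=\ip{A(u)}{B(v)}$ be a finite matrix with $A(u)\in F$ and $B(v)\in F^*$. Let $\Omega$ be a set of positions such that every rectangle in $\supp{T}$ contains at most $\rho$ elements of $\Omega$. Then
\[|\Omega\cap\supp{T}|\leq(3n+7)\rho.\]
\end{lemma}
\begin{proof}
Choose $z_v$ in the relative interior of the face $F\cap B(v)^\perp$. Then $T(u,v)>0$ if and only if $A(u)\notin F_{K_C}(z_v)$. By (\ref{face}), this holds if and only if at least one of the following conditions holds:
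\begin{itemize}
\item[(a)] $A(u)\notin F_\QQ(z_v)$;
\item[(b)] $\ell_i(z_v)=0<\ell_i(A(u))$ for some $i$.
\end{itemize}

Condition (a) says that $A(u)\neq0$ and that $z_v$ is either zero or spans a boundary ray of $\QQ$ not containing $A(u)$. Color the finitely many rays spanned by the nonzero vectors $A(u)$ and $z_v$ red or blue, independently and uniformly. Consider the rectangle
\[\{u\mid A(u)\text{ spans a red ray}\}\times\{v\mid z_v=0\text{ or }z_v\text{ spans a blue boundary ray of }\QQ\}.\]
All its pairs satisfy (a), and it contains each pair satisfying (a) with probability at least $1/4$. Taking expectations, at most $4\rho$ elements of $\Omega$ satisfy (a).

For (b), put $I(z)=\{i\mid\ell_i(z)=0\}$. Let $\Lambda$ contain each index in $\{1,\ldots,m\}$ independently with probability $1/(n+1)$. All pairs in the rectangle
\[\{u\mid I(A(u))\cap\Lambda=\emptyset\}\times\{v\mid I(z_v)\cap\Lambda\neq\emptyset\}\]
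satisfy (b). Conversely, let $(u,v)$ satisfy (b) with the index $i$. Since $\ell_i(A(u))>0$, the $s$-coordinate of $A(u)$ is positive, and simplicity gives $|I(A(u))|\leq n$. The pair lies in the rectangle whenever $\Lambda$ contains $i$ and avoids $I(A(u))$. This event has probability at least
\[\frac1{n+1}\Bigl(\frac n{n+1}\Bigr)^n\geq\frac1{3(n+1)}.\]
So at most $3(n+1)\rho$ elements of $\Omega$ satisfy (b). Adding the two bounds proves the lemma.
\end{proof}

The next theorem is a quantitative counterpart of Theorem \ref{transferinf}.

\begin{theorem}\label{transfer}
Let $U$ be a nonzero nonnegative matrix of rank $k$ with $q$ columns. Let $P\subset\RR^d$ be a full dimensional pointed polyhedral cone with $p$ facets, and put $n=kd$. There is a full dimensional polyhedron $C\subset\RR^n$, containing no lines and having at most $pq$ facets, with the following property. If $K'$ is any cone and $0^+C$ has a $K_C^N\times K'$-lift with
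\[N<\frac{\kappa(U)}{3n+7},\]
then $P$ has a $K'$-lift.
\end{theorem}
\begin{proof}
Write $U(u,v)=\ip{\alpha_u}{\beta_v}$, where each of the families $(\alpha_u)$ and $(\beta_v)$ spans $\RR^k$. Let $G$ be a finite set of generators of $P$, and let $H$ consist of $p$ inner facet normals of $P$. Take as the $a_i$ the $pq$ vectors $\beta_v\otimes h$ with $h\in H$. They span $\RR^k\otimes\RR^d=\RR^n$. Choose $b>0$ so that (\ref{poly}) is simple. The cone $R=0^+C$ contains all vectors $\alpha_u\otimes g$ with $g\in G$, and $R^*$ contains all vectors $\beta_v\otimes h$.

Suppose that $R$ has a $K_C^N\times K'$-lift. Lemma \ref{factor}(1) gives faces $F_1,\ldots,F_N$ of $K_C$, a face $F'$ of $K'$, and a decomposition into nonnegative terms
\begin{equation}\label{splitpoly}
U(u,v)\ip{g}{h}=\sum_{j=1}^N\ip{A_j(\alpha_u\otimes g)}{B_j(\beta_v\otimes h)}+\ip{A'(\alpha_u\otimes g)}{B'(\beta_v\otimes h)}.
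\end{equation}
Define
\[T_j(u,v)=\Bigl\langle\sum_{g\in G}A_j(\alpha_u\otimes g),\ \sum_{h\in H}B_j(\beta_v\otimes h)\Bigr\rangle.\]
The two sums lie in $F_j$ and $F_j^*$ respectively, and $\supp{T_j}\subseteq\supp{U}$ by (\ref{splitpoly}).

Choose $\Omega\subseteq\supp{U}$ with $|\Omega|=\kappa(U)\rho(\Omega)$. By Lemma \ref{rect}, the supports of $T_1,\ldots,T_N$ together contain at most $N(3n+7)\rho(\Omega)<|\Omega|$ elements of $\Omega$. So there is $(u,v)\in\Omega$ with $T_j(u,v)=0$ for every $j$. For this pair, the sum over $j$ in (\ref{splitpoly}) vanishes for all $g$ and $h$, and therefore
\[\ip{g}{h}=\bigl\langle A'(\alpha_u\otimes g)/U(u,v),\ B'(\beta_v\otimes h)\bigr\rangle\quad\text{on }G\times H.\]
By Lemma \ref{factor}(2), $P$ has a $K'$-lift.
\end{proof}

\begin{corollary}\label{nearlinear}
For every $m\geq16$ there is a full dimensional polyhedron $C\subset\RR^n$, containing no lines and having at most $m$ facets, such that $n\leq m^{o(1)}$, $C$ has a proper $K_C$-lift, and
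\[m^{1-o(1)}\leq\nu_{K_C}(0^+C)\leq\nu_{K_C}^+(C)\leq m+1.\]
Both $o(1)$ terms are $O(\log\log m/\sqrt{\log m})$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{transfer} with $P=\RR_+$ and $K'=\{0\}$. Since $\RR_+$ has no $\{0\}$-lift, we get $\nu_{K_C}(0^+C)\geq\kappa(U)/(3n+7)$, where $n$ is the rank of $U$. Take $U$ from Theorem \ref{ksz} with $r=\lfloor\log_2m\rfloor$. The remaining claims follow from Lemmas \ref{upper} and \ref{proper}.
\end{proof}

\begin{example}\label{udisj}
The matrix in Theorem \ref{kw} has rank at most $r^2+1$. It gives, in the same way, a polyhedron $C$ of dimension at most $r^2+1$ with
\[\nu_{K_C}(C)=1,\qquad\nu_{K_C}(0^+C)\geq\frac{(3/2)^r}{3r^2+10}.\]
\end{example}

\begin{remark}
Gouveia, Parrilo and Thomas \cite[Section 2]{GPT} removed the properness assumption from their factorization theorem for nice cones, and noted that their proof does not remove it in general. Corollary \ref{nearlinear} shows that an improper lift of a polytope may give almost nothing. Let $K=K_C$ and $R=0^+C$ be as in that corollary. The cone $R$ is full dimensional, since it contains the vectors $\alpha_u$. A linear function is bounded below on a polyhedron exactly when it is nonnegative on the recession cone, so
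\[R^*=\{y\mid(\sigma,y,0)\in K^*\text{ for some }\sigma\in\RR\}.\]
Thus a base of $R^*$ is a polytope with at most $m$ vertices that has a $K^*$-lift. By transposition and Lemma \ref{factor}(2), a $(K^*)^N$-factorization of its slack matrix gives a $K^N$-lift of $R$. Hence it needs $N\geq m^{1-o(1)}$.
\end{remark}

\subsection{$K'$ is a positive semidefinite cone}
Theorem \ref{transfer} places no restriction on $K'$. We can therefore combine it with semidefinite lower bounds, although these are not proved by rectangle arguments.

\begin{corollary}\label{psdpoly}
For infinitely many $n$ there is a full dimensional polyhedron $C\subset\RR^n$, containing no lines, such that every $K_C^N\times\psd{j}$-lift of $0^+C$ satisfies $N+j\geq2^{\Omega(n^{1/26})}$.
\end{corollary}
\begin{proof}
Take $U$ from Theorem \ref{kw}, and let $P$ be the cone over the correlation polytope with the same $r$, regarded in its linear span. Then $r\leq n\leq(r^2+1)^2$. By Theorem \ref{transfer}, either $N\geq(3/2)^r/(3n+7)$ or $P$ has an $\psd{j}$-lift. In the second case the correlation polytope, being an affine section of $P$, has one too. Then $j\geq2^{\Omega(r^{2/13})}$ by Theorem \ref{lrs}. The claim follows because $r=\Omega(n^{1/4})$.
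\end{proof}

\subsection{$C$ is three dimensional}
So far the dimension has grown and the cone has changed with the polyhedron. We now fix both. By Lemma \ref{upper}(2), three is the smallest dimension in which the cost can be unbounded.

Fiorini, Rothvo{\ss} and Tiwary \cite{FRT} bounded the extension complexity of generic polygons by a transcendence degree. Their count does not apply directly, because all coefficients of $0^+C$ already occur in the definition of our cone. We show instead that a lift of $0^+C$ forces many algebraic relations among these coefficients and the constant terms of $C$.

Choose real numbers $\tau_i\in(i-1,i)$ and $b_i>i^3$ for $i=1,2,\ldots$, all of them algebraically independent over $\mathbb Q$. Put $a(\tau)=(\tau^2,-2\tau,1)$ and $a_i=a(\tau_i)$, and define
\begin{align*}
C_\infty&=\{\xi\in\RR^3\mid\ip{a_i}{\xi}+b_i\geq0\ \ \forall i\geq1\},\\
\Delta_m&=\{\xi\in\RR^3\mid\xi_1\geq0,\ m\xi_1-\xi_2\geq0,\ \xi_3\geq0\},\\
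C_m&=C_\infty\cap\Delta_m,\qquad K=K_{C_\infty}\times\RR_+^3\subset\RR^8.
\end{align*}
As before, $K_{C_\infty}=\{z\in\QQ\mid\ell_i(z)\geq0\ \forall i\}$.

\begin{lemma}\label{cm}
\begin{enumerate}
\item On any bounded set, all but finitely many inequalities of $C_\infty$ hold strictly. At most three of them are active at any point.
\item $C_m$ is a full dimensional polyhedron containing no lines. It has at most $2m+3$ facets and a proper $K$-lift.
\item For $1\leq f\leq m$ and all small $|\delta|$, the point
\[c_f(\delta)=(1,\tau_f,\tau_f^2)+\delta(0,1,2\tau_f)\]
lies in $0^+C_m$ and is orthogonal to $a_f$. Moreover $\ip{a(\tau_f+\delta)}{c_f(\delta)}=-\delta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We have $\|a_i\|\leq(i+1)^2$, so $b_i/\|a_i\|\to\infty$. Four active inequalities would give a non-trivial linear relation among the $b_i$ over $\mathbb Q(\tau_1,\tau_2,\ldots)$.

(2) For $i>2m$ and $\xi\in\Delta_m$ we have $\ip{a_i}{\xi}\geq\tau_i(\tau_i-2m)\xi_1+\xi_3\geq0$. So the inequalities with $i>2m$ are redundant. The origin is interior to $C_\infty$ and $\Delta_m$ is a simplicial cone, so $C_m$ is full dimensional and contains no lines. Adding the three slack variables of $\Delta_m$ to the lift in Lemma \ref{proper} gives a proper $K$-lift.

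(3) The cone $0^+C_m$ is cut out of $\Delta_m$ by the inequalities $\ip{a_i}{\xi}\geq0$, $i\leq2m$. We have $c_f(0)\in\inte{\Delta_m}$ and
\[\ip{a(\tau)}{c_f(\delta)}=(\tau-\tau_f)^2-2\delta(\tau-\tau_f).\]
All claims follow from this identity.
\end{proof}

\begin{theorem}\label{dimthree}
For the fixed cone $K\subset\RR^8$ above and every $m\geq1$, the polyhedron $C_m\subset\RR^3$ has a proper $K$-lift, while $\nu_K(0^+C_m)\geq m^{1/3}/6$.
\end{theorem}
\begin{proof}
We use the following consequence of the Tarski--Seidenberg theorem.
\begin{itemize}
\item[$(*)$] If a subset of $\RR$ is defined by a first-order formula with coefficients in a subfield of $\RR$, then it is a neighborhood of each of its points that is transcendental over this subfield.
\end{itemize}

Suppose that $0^+C_m=\pi(K^N\cap L)$. If $\dim L=d$, then $L$ is the graph of an affine map from $d$ of the coordinates to the other $8N-d$. This map has $(d+1)(8N-d)\leq16N^2+4N$ coefficients, and $\pi$ has $24N$. So $L$ and $\pi$ are defined over a field $E\subset\RR$ of transcendence degree at most $44N^2$ over $\mathbb Q$. For a set $S$ of indices, let $E_S=E(\tau_i,b_i:i\in S)$.

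\smallskip
\emph{Claim. For each $f\in\{1,\ldots,m\}$ there is a set $I_f$ of at most $3N$ indices, with $f\notin I_f$, such that $\tau_f$ and $b_f$ are algebraically dependent over $E_{I_f}$.}
\smallskip

Write points of $\RR^{8N}$ as $z=(z_1,\ldots,z_N,w)$, where $z_j=(s_j,x_j,t_j)\in\RR^5$ and $w\in\RR^{3N}$. The function $\varphi(z)=\ip{a_f}{\pi(z)}$ is nonnegative on $K^N\cap L$. Let $G$ be its zero set in $K^N\cap L$. By Lemma \ref{cm}(3), $\pi(G)$ contains $c_f(\delta)$ for all small $|\delta|$. Choose $\bar z\in\ri{G}$ and put
\[J=\{j\mid\bar s_j>0\},\qquad I_f=\{i\neq f\mid\ell_i(\bar z_j)=0\text{ for some }j\in J\}.\]
Then $|I_f|\leq3N$ by Lemma \ref{cm}(1). For $j\notin J$, the coordinate $s_j$ vanishes on all of $G$, because it is nonnegative on $G$ and vanishes at $\bar z$.

Let $Z$ be the convex set of all $z\in L$ such that
\[w\geq0,\qquad z_j\in\QQ\ \ (\text{all }j),\qquad s_j=0\ \ (j\notin J),\qquad\ell_i(z_j)\geq0\ \ (i\in I_f,\ j\in J).\]
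It is semialgebraic and defined over $E_{I_f}$. For $b\in\RR$ let
\[Z(b)=\{z\in Z\mid\ip{a_f}{x_j}+bs_j\geq0\ \ \forall j\in J\}.\]
We have $G\subseteq Z(b_f)$. Every point $z\in Z(b_f)$ close to $\bar z$ lies in $K^N\cap L$. Indeed, for $j\notin J$ we have $z_j=(0,0,t_j)\in K_{C_\infty}$. For $j\in J$ the omitted inequalities are strict at $\bar z_j$, and by Lemma \ref{cm}(1) they all hold on a common neighborhood of $\bar z_j$. So $\bar z$ is a local minimizer of $\varphi$ on the convex set $Z(b_f)$, and hence $\varphi\geq0$ on $Z(b_f)$.

Suppose that $\tau_f$ and $b_f$ are algebraically independent over $E_{I_f}$. The set of all $b$ such that $\varphi\geq0$ on $Z(b)$ is defined over $E_{I_f}(\tau_f)$ and contains $b_f$. By $(*)$, it contains some $b>b_f$. For this $b$, the inequalities that cut $Z(b)$ out of $Z$ are strict at $\bar z$, since $\bar s_j>0$ for $j\in J$. Hence $\bar z$ is a local minimizer of $\varphi$ on $Z$, and $\varphi\geq0$ on $Z$.

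Now consider the set of all $\tau$ such that $\ip{a(\tau)}{\pi(z)}\geq0$ for every $z\in Z$. It is defined over $E_{I_f}$ and contains $\tau_f$. By $(*)$, it contains $\tau_f+\delta$ for all small $|\delta|$. But $c_f(\delta)\in\pi(G)\subseteq\pi(Z)$, and $\ip{a(\tau_f+\delta)}{c_f(\delta)}=-\delta^2<0$ for $\delta\neq0$. This contradiction proves the claim.

It remains to count independent relations. Start with $S_0=\emptyset$. As long as possible, choose $f_k\in\{1,\ldots,m\}\setminus S_{k-1}$ and put $S_k=S_{k-1}\cup I_{f_k}\cup\{f_k\}$. The process stops after $h\geq m/(3N+1)$ steps. At step $k$, adjoin to the field first the numbers belonging to the new indices in $I_{f_k}$, and then $\tau_{f_k}$ and $b_{f_k}$. By the claim, the last two numbers raise the transcendence degree by at most one. So $E_{S_h}$ has transcendence degree at most $2|S_h|-h$ over $E$. Its transcendence degree over $\mathbb Q$ is at least $2|S_h|$. Therefore $h\leq44N^2$, and
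\[m\leq44N^2(3N+1)\leq176N^3<(6N)^3.\qedhere\]
\end{proof}

\begin{remark}
The vectors $a_1,\ldots,a_{2m}$ lie on the boundary of a quadratic cone. For $m\geq2$ they therefore generate, up to a linear isomorphism, the cone over a $2m$-gon inscribed in a circle. The slack matrix of such a polygon has nonnegative rank at most $24\sqrt{2m}$ by \cite[Theorem 1.3]{KSZ} and \cite{Yan}. Lemmas \ref{factor}(2) and \ref{upper}(2) then give $\nu_K^+(C_m)\leq24\sqrt{2m}+4$. So the cost for this family lies between $\Omega(m^{1/3})$ and $O(m^{1/2})$. We do not know its exact order.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Ave} G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. \emph{SIAM J. Appl. Algebra Geom.}, 3(1):128--151, 2019.

\bibitem{DL} D. D\"orfler and A. L\"ohne. A polyhedral approximation algorithm for recession cones of spectrahedral shadows. arXiv:2206.15172, 2022.

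\bibitem{Faw} H. Fawzi. On representing the positive semidefinite cone using the second-order cone. \emph{Math. Program.}, 175:109--118, 2019.

\bibitem{FP} H. Fawzi and P. A. Parrilo. Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571, 2013.

\bibitem{FKPT} S. Fiorini, V. Kaibel, K. Pashkovich and D. O. Theis. Combinatorial bounds on nonnegative rank and extended formulations. \emph{Discrete Math.}, 313(1):67--83, 2013.

\bibitem{FMPTW} S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. \emph{J. ACM}, 62(2), 2015.

\bibitem{FRT} S. Fiorini, T. Rothvo{\ss} and H. R. Tiwary. Extended formulations for polygons. \emph{Discrete Comput. Geom.}, 48(3):658--668, 2012.

\bibitem{GPT} J. Gouveia, P. A. Parrilo and R. R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.}, 38(2):248--264, 2013.

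\bibitem{KW} V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. \emph{Discrete Comput. Geom.}, 53, 2015. arXiv:1307.3543.

\bibitem{KSZ} M. Kwan, L. Sauermann and Y. Zhao. Extension complexity of low-dimensional polytopes. \emph{Trans. Amer. Math. Soc.}, 375, 2022. arXiv:2006.08836.

\bibitem{LRS} J. R. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In \emph{Proc. STOC}, 2015. arXiv:1411.6317.

\bibitem{Roc} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Sau} J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. \emph{SIAM J. Optim.}, 30, 2020. arXiv:1902.06401.

\bibitem{Sch} C. Scheiderer. Spectrahedral shadows. \emph{SIAM J. Appl. Algebra Geom.}, 2(1):26--44, 2018.

\bibitem{WZ} C. Wang and L. Zhi. Lifts of non-compact convex sets and cone factorizations. arXiv:1501.00115, 2015.

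\bibitem{Yan} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.}, 43(3):441--466, 1991.

\end{thebibliography}
\end{document}
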